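\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\F}{\mathbb F}
\newcommand{\RZ}{\mathsf Z}
\newcommand{\RG}{\mathsf G}
\newcommand{\Rx}{\mathsf x}
\newcommand{\Ry}{\mathsf y}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\name}[1]{\langle #1\rangle}

\title{Computing the Secrecy Capacity\\ at Zero Discussion Rate: A Dichotomy\\ between Linear and Nonlinear Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
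At asymptotically zero discussion rate, the secrecy capacity of a finite source is its G\'acs--K\"orner common information. Chan, Mukherjee, Kashyap and Zhou showed how to compute it in polynomial time for hypergraphical and finite linear sources. We show that one nonlinear gate is enough to make the computation intractable. Let each user observe a list of values of a fixed gate, evaluated at affine functions of $N$ uniform symbols from a fixed prime field. If the gate is linear up to relabeling its output, the source is finite linear. For every other gate, and already for two users, it is PSPACE-hard to tell capacity $0$ from capacity at least $N-N^\varepsilon$ symbols. Telling $0$ from $(1-\varepsilon)N$ cannot be done in space $o(N)$, nor, under the exponential time hypothesis, in time $2^{o(N)}$. The same dichotomy holds for Boolean gates applied only to bits, negated bits and constants. In particular, the lower bounds hold when each observation is the AND of two possibly negated bits.
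\end{abstract}

\section{Introduction}

We study how difficult it is to compute the rate of secret key that a group of users can obtain from correlated observations with a vanishing rate of public discussion. Key agreement by public discussion goes back to \cite{maurer,ac} for two users and to \cite{cn} for many. Without discussion, the optimal rate is the common information of G\'acs and K\"orner \cite{gk}. For two users, it follows from \cite{lcv} that discussion of vanishing rate adds nothing.

Chan, Mukherjee, Kashyap and Zhou \cite{cmkz} conjectured the same for any number of users. They proved it for hypergraphical and finite linear sources, with formulas that can be evaluated in polynomial time. The conjecture was then proved for all finite sources in \cite{cmvz}, and the hypergraphical case was solved in polynomial time at every total discussion rate in \cite{chan}. The identity in \cite{cmkz} therefore holds in general, but this says nothing about the reach of its algorithms. Both \cite{cmkz} and \cite{cmvz} remark that the general method, the ergodic decomposition of \cite{gk}, can take exponential time. We know of no result showing that this cost is necessary, or locating the sources for which it first arises.

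Several related problems are known to be hard. Wyner's common information is NP-hard to compute \cite{bv}. Comparing the entropies of distributions sampled by circuits is complete for statistical zero knowledge \cite{gv}, and low-degree polynomial samplers are studied in \cite{dgrv}. Closest to our problem are the PSPACE-hardness results for connectivity of succinctly described graphs \cite{lb}, for constraint logic \cite{hd} and for convergence of Markov chains \cite{bbm}, and the connectivity dichotomies for solution sets of Boolean formulas \cite{gkmp}. They make hardness unsurprising for sources given by arbitrary circuits. However, reductions for local constraints such as \cite{hd,gkmp} discard all assignments that violate a constraint. A source made from uniform symbols can discard nothing. Zero capacity requires \emph{every} assignment to lie in one component, and large capacity is a statement about \emph{most} assignments.

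In this work, we classify the sources built from one fixed gate, in two models: Boolean gates applied to literals and constants, and arbitrary gates applied to affine functions over a prime field. In each model, either all the sources are finite linear, so that \cite{cmkz} applies, or it is PSPACE-hard for two users to tell zero capacity from nearly the largest possible. The reductions can be run with only linearly many symbols. This gives an unconditional space lower bound of the optimal order, and shows that exponential time is necessary under the exponential time hypothesis (ETH).

\section{Problem formulation}

Fix a prime $p$, and take entropies and rates to base $p$. Random variables are set in sans serif. A vector $\Rx$ is drawn uniformly from $\F_p^N$, and user $i\in V:=\{1,\dots,m\}$ has the component source
\begin{equation}\label{eq:source}
  \RZ_i=z_i(\Rx)
\end{equation}
for a given function $z_i$.

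The users observe $n$ independent samples of their components, may randomize privately, and broadcast messages interactively. Let $\mathsf F$ be the transcript, with alphabet $F$. A key $\mathsf K$ with alphabet $K$ must be recovered by every user with probability tending to one, and must satisfy
\[
  \log|K|-H(\mathsf K|\mathsf F)=o(n).
\]
The secrecy capacity $\CS(R)$ is the supremum of $\liminf \frac1n\log|K|$ over schemes with $\limsup\frac1n\log|F|\le R$.

Our problem is to compute $\CS(0)$ from a description of the functions $z_i$. We write $\lambda\ge N$ for the length of the description. Algorithms are deterministic, and space means work space.

\section{Preliminaries}

The \emph{graph} of the source \eqref{eq:source} has vertex set $\F_p^N$, and joins $x$ to $\tilde x$ when $z_i(x)=z_i(\tilde x)$ for some $i$. Let $\RG$ be the connected component containing $\Rx$. A function of $\Rx$ can be computed by every user exactly when it is constant on components. Hence $\RG$ is the maximum common function, and the G\'acs--K\"orner common information is $\JGK(\RZ_V)=H(\RG)$.

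\begin{proposition}[{\cite[Theorem~1]{cmvz}}]
For every finite source, $\CS(0)=\JGK(\RZ_V)$.
\end{proposition}

In particular $0\le\CS(0)\le N$, and $\CS(0)=0$ if and only if the graph is connected. A source is \emph{finite linear} if each $\RZ_i$ is, up to a bijection, $\Rx M_i$ for a matrix $M_i$.

\begin{proposition}[{\cite[Theorem~4.2]{cmkz}}]\label{pro:linear}
For a finite linear source, $\CS(0)$ is the dimension of the intersection of the column spaces of the $M_i$. It can therefore be computed in polynomial time.
\end{proposition}

We consider two ways of adding a gate $\varphi$. The gate is fixed, and a source is described by listing the arguments of each use of it.

\begin{definition}
Let $p=2$ and $\varphi:\{0,1\}^k\to\{0,1\}$. In a \emph{literal $\varphi$-source}, each $z_i(x)$ is a list of values of $\varphi$, each argument being a literal ($x_j$ or its negation $\bar x_j$) or a constant.
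\end{definition}

The identity gate gives the hypergraphical sources whose edge variables are uniform bits. With two inputs one obtains, in addition, XOR and AND. We speak of an \emph{AND source} when $\varphi(a,b)=a\wedge b$. A user can observe a bit directly in such a source, as $x_j\wedge x_j$.

\begin{example}
With $N=3$, let
\begin{align*}
 z_1(x)&=(x_1\wedge x_2,\ x_2\wedge x_3,\ x_1\wedge x_3),\\
 z_2(x)&=(\bar x_1\wedge \bar x_2,\ \bar x_2\wedge \bar x_3,\ \bar x_1\wedge \bar x_3).
\end{align*}
User 1 confuses the four points of weight at most one, and user 2 confuses the other four. There are no further edges. So $\RG$ is the majority of the three bits, and $\CS(0)=1$.
\end{example}

\begin{definition}
Let $\varphi$ be a function from $\F_p^k$ to a finite set. In an \emph{affine $\varphi$-source}, each $z_i(x)$ is a list of values $\varphi(xM+c)$, with a matrix $M$ and a vector $c$ specified for each entry. We call $\varphi$ \emph{linear up to relabeling} if its level sets are the cosets of one subspace of $\F_p^k$.
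\end{definition}

\begin{example}
Take $p=3$, $N=1$ and $\varphi(a)=a^2$, which is not linear up to relabeling. With $z_1(x)=x^2$ and $z_2(x)=(x+1)^2$, user 1 confuses $1$ with $2$, and user 2 confuses $0$ with $1$. Hence $\CS(0)=0$.
\end{example}

The following upper bounds are the benchmark for our results.

\begin{proposition}\label{pro:upper}
In both models, and for any number of users, whether $\CS(0)=0$ can be decided in space $O(N+\log\lambda)$ and time $2^{O(N)}\lambda^{O(1)}$.
\end{proposition}

Indeed, adjacency of two points is tested by scanning the description, and connectivity of an undirected graph can be decided in space logarithmic in its size \cite{reingold}.

\section{Main results}

Call a class of sources \emph{hard} if the following statements hold for its two-user members with $N\ge2$, for every fixed $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
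\item It is PSPACE-hard to distinguish $\CS(0)=0$ from $\CS(0)\ge N-N^\varepsilon$.
\item No algorithm distinguishes $\CS(0)=0$ from $\CS(0)\ge(1-\varepsilon)N$ in space $o(N)+O(\log\lambda)$.
\item Under ETH, no algorithm distinguishes the two cases of (H2) in time $2^{o(N)}\lambda^{O(1)}$.
\end{enumerate}

\begin{theorem}\label{thm:literal}
Let $\varphi:\{0,1\}^k\to\{0,1\}$. If $\varphi$ is affine over $\F_2$, then $\CS(0)$ is computable in polynomial time for literal $\varphi$-sources. Otherwise the class of literal $\varphi$-sources is hard. In particular, the class of AND sources is hard.
\end{theorem}

Thus hardness begins as soon as an observation may be an arbitrary function of two bits.

\begin{theorem}\label{thm:affine}
Let $p$ be prime and $\varphi$ a function on $\F_p^k$. If $\varphi$ is linear up to relabeling, then $\CS(0)$ is computable in polynomial time for affine $\varphi$-sources. Otherwise the class of affine $\varphi$-sources is hard.
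\end{theorem}

For odd $p$, this covers users who observe only squares of affine forms, or only whether given affine forms vanish.

The polynomial-time statements are Proposition~\ref{pro:linear}, because the sources in question are finite linear. Our contribution is the hardness. By Proposition~\ref{pro:upper}, deciding whether $\CS(0)=0$ is PSPACE-complete for each hard class above, and the dependence on $N$ in (H2) and (H3) is optimal. The gap in (H1) is also nearly the largest possible. The constant answer $N/2$ is always within $N/2$ of the capacity, and, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm is always within $(\frac12-\varepsilon)N$.

\section{Proofs}

Throughout, implied constants may depend on $p$ and $\varphi$. Each construction lists local gadgets indexed by a constant number of counters, and so can be carried out in logarithmic space.

\subsection{A reduction common to both theorems}

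We reduce from the following problem, \textsc{Iterate}. An instance consists of a circuit $D:\{0,1\}^h\to\{0,1\}^h$ of fan-in two and a string $\omega\in\{0,1\}^h$. Its size $r$ is $h$ plus the number of gates. It is \emph{positive} if applying $D$ to $\omega$ exactly $2^h$ times gives a string whose first bit is $1$, and \emph{negative} otherwise.

Two standard reductions to this problem will be used. A Turing machine running in polynomial space $S$, with $S$ at least the input length, gives an instance with $r=O(S)$. Here a configuration takes a constant number of bits per tape cell, $D$ performs one step and fixes halting configurations, and the first bit signals acceptance. A 3-CNF formula gives an instance with $r$ linear in the number of variables and clauses. Here $D$ increments an assignment and records in the first bit whether a satisfying one has been met. Consequently \textsc{Iterate} is PSPACE-hard. It cannot be solved in space $o(r)$, by the space hierarchy theorem. Under ETH it cannot be solved in time $2^{o(r)}$, by the sparsification lemma \cite{ipz}.

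A \emph{rule system} has finitely many variables with values in $\F_p$, and a list of rules of the form ``$v$ is free if $T$''. The \emph{guard} $T$ is a set of equalities $\xi_w=c$ on distinct variables $w\ne v$. The graph of the system has the assignments $\xi$ as its vertices. It joins two assignments if they differ only at some $v$ and satisfy the guard of a rule of $v$.

\begin{lemma}\label{lem:rules}
From an instance of \textsc{Iterate} of size $r$, one can construct a rule system with $O(r)$ variables and rules, and sets $A,B,\Phi$ of $r$ variables each, with the following properties. Every variable has at least one rule, and those in $\Phi$ have exactly one. For a positive instance, the graph is connected. For a negative instance, if $\xi$ is connected to some $\tilde\xi$ with $\tilde\xi_\Phi=\mathbf 1$, then
\begin{equation}\label{eq:rare}
  \xi_A=\mathbf 0\quad\text{or}\quad \xi_B=\mathbf 0\quad\text{or}\quad \xi_\Phi=\mathbf 1.
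\end{equation}
\end{lemma}

We first explain how the lemma is used. Say that a two-user source on $\F_p^{N_0}$ \emph{realizes} this system if there are a map $\pi$ from $\F_p^{N_0}$ to assignments and a set $\Theta\subseteq\F_p^{N_0}$ such that:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Adjacent points have images in the same component.
\item If the graph of the system is connected, so is the graph of the source.
\item $\Theta$ is nonempty, $z_2(x)$ determines whether $x\in\Theta$, and $\pi(x)_\Phi=\mathbf 1$ for all $x\in\Theta$.
\item The coordinates of $\pi(\Rx)$ are independent. Each is $0$ with probability at most $1/2$, and each one in $\Phi$ is $1$ with probability at most $15/16$.
\end{enumerate}
The \emph{padded source} has $L$ further uniform symbols $y$, and observations
\begin{equation}\label{eq:pad}
  \bigl(z_1(x),\,y\bigr)\quad\text{and}\quad\bigl(z_2(x),\ y\cdot 1\{x\notin\Theta\}\bigr).
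\end{equation}

\begin{lemma}\label{lem:pad}
The padded source has $\CS(0)=0$ for a positive instance. For a negative instance it has $\CS(0)\ge(1-\delta)L$, where $\delta:=3(15/16)^r$.
\end{lemma}

\begin{IEEEproof}
Since $z_2$ determines membership in $\Theta$, every edge of the original source remains an edge when $y$ is held fixed. Over a point of $\Theta$, all values of $y$ are adjacent. So (P2) gives connectivity for a positive instance.

Conversely, if $(x,y)$ and $(\tilde x,\tilde y)$ are adjacent, then $x$ and $\tilde x$ are equal or adjacent, and $y=\tilde y$ unless $x\in\Theta$. Hence $y$ is constant on the component of $(x,y)$ whenever the component of $x$ misses $\Theta$. For a negative instance, if the component of $x$ meets $\Theta$, then $\pi(x)$ satisfies \eqref{eq:rare}, by (P1) and (P3). By (P4) this has probability at most $2\cdot2^{-r}+(15/16)^r\le\delta$. The components on which $y$ varies therefore have total probability at most $\delta$, and
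\[
  H(\RG)\ge H(\Ry)-H(\Ry|\RG)\ge L-\delta L .
\]
\end{IEEEproof}

Suppose that we can construct within a class, for every instance and every $L$, a two-user source with $L\le N\le L+c_0r$ and with the same value of $\CS(0)$ as a padded realization. Here $c_0$ is a constant. Then the class is hard. Indeed, negative instances give
\[
  N-\CS(0)\le c_0r+\delta L,
\]
and we may assume that $r$ is large by adding idle gates. With $L=r^\kappa$ for an integer $\kappa>1/\varepsilon$, the right side is at most $N^\varepsilon$, which proves (H1). With $L=\lceil 2c_0/\varepsilon\rceil r$, it is at most $\varepsilon N$, while $N$ is linear in $r$ and $\lambda$ is polynomial in $r$. This proves (H2) and (H3).

The next two subsections construct such sources. Before that we prove Lemma~\ref{lem:rules}. The proof uses the familiar fact that the outcome of a deterministic computation is unaffected by allowing steps to be undone \cite{lp}.

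\begin{IEEEproof}[Proof of Lemma~\ref{lem:rules}]
\emph{A program that always halts.} Consider programs with a memory $\mu$ of cells in $\F_p$ and a set of states containing $\start$ and two terminal states $\acc$ and $\rej$. A nonterminal state $q$ refers to one cell $j(q)$, and is of one of two types. A \emph{test} has one transition $(q,c,q')$ for each $c\in\F_p$, and passes to $q'$ if the cell holds $c$. A \emph{write} has a single transition $(q,c,q')$; it stores $c$ in the cell and passes to $q'$.

Our program treats each cell as a bit, reading nonzero values as $1$. It first stores $\omega$ and clears an $h$-bit counter. It then runs a loop that evaluates the gates of $D$ into scratch cells, copies the output back, and increments the counter. On overflow it goes to $\acc$ if the first bit is $1$, and to $\rej$ otherwise. This takes $O(r)$ states and cells.

Every backward jump leads to the top of the loop, and every full pass increments the counter. So the program halts from \emph{every} pair $(q,\mu)$. Call the terminal state reached the \emph{outcome} of $(q,\mu)$. For every $\mu$, the outcome of $(\start,\mu)$ is $\acc$ exactly when the instance is positive.

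Let $d$ be least such that $p^d$ is at least the number of states. Consider the words
\[
  0^r u\quad(u\in\F_p^d),\qquad 0^jc\quad(0\le j<r,\ c\ne0).
\]
There are $O(r)$ of them, and each $a\in\F_p^{r+d}$ has exactly one of them as a prefix. Name the states by distinct words of the first kind. For each unused word of either kind, add a \emph{dummy} state, a test all of whose transitions lead to $\rej$. Let $\name a$ be the state whose name is a prefix of $a$. The condition $\name a=q$ is then a set of equalities on the symbols of $a$.

\emph{An undirected graph.} Join pairs $(q,\mu)$ as follows.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Join $(q,\mu)$ to $(q',\mu)$ if $(q,\mu_{j(q)},q')$ is a transition.
\item Join $(q,\mu)$ to $(q,\tilde\mu)$ if the memories differ only in a cell $j$, and either $q$ is terminal or $q$ is a write with $j(q)=j$.
\item Join $(\rej,\mu)$ to $(\start,\mu)$.
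\end{enumerate}
Edges (E1) and (E2) preserve the outcome. Each step of the program is a path of such edges, and (E2) connects all pairs with the same terminal state. So these edges form exactly two components, one for each outcome. The edges (E3) merge the two if and only if the instance is positive.

\emph{The rules.} The variables are the cells, the symbols of two registers $a,b\in\F_p^{r+d}$, and a pointer $s$. The \emph{active} register is $a$ if $s=0$, and $b$ otherwise. An assignment \emph{represents} $(q,\mu)$, where $q$ is the state named by the active register. There are $O(r)$ rules:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Each symbol of $b$ is free if $s=0$. For each $c\ne0$, each symbol of $a$ is free if $s=c$.
\item For each state $q$, $s$ is free if $\name a=\name b=q$.
\item For each transition $(q,c,q')$, $s$ is free if $\name a=q$, $\name b=q'$ and $\mu_{j(q)}=c$. It is also free if $\name a=\rej$ and $\name b=\start$.
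\item For each pair $q,j$ in (E2), $\mu_j$ is free if $\name a=\name b=q$.
\end{enumerate}
Rules (R1) and (R2) preserve the represented pair. They also connect all assignments that represent a given $(q,\mu)$. To see this, fix a string $\hat q$ with $\name{\hat q}=q$, copy it into the inactive register, switch the pointer, copy it into the other register, and set $s=0$. Rules (R3) and (R4) preserve the represented pair or move it along an edge, and every edge (E1)--(E3) arises in this way. Thus two assignments are connected exactly when the pairs they represent are.

Finally, add a set $\Phi$ of $r$ new variables, each free if $\name a=\name b=\acc$. They occur in no guard. For a positive instance, this guard can be reached from anywhere, so the enlarged graph is still connected.

Let $A$ and $B$ be the first $r$ symbols of $a$ and $b$. Suppose the instance is negative, $\xi_A\ne\mathbf 0$ and $\xi_B\ne\mathbf 0$. Then $\xi$ represents a dummy state, whose outcome is $\rej$. No assignment in its component has $\name a=\name b=\acc$, so the values on $\Phi$ are constant on the component. This gives \eqref{eq:rare}.
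\end{IEEEproof}

In what follows, $T_{v,1},\dots,T_{v,k_v}$ are the guards of the rules of $v$ in this system. Note that $k_v\ge1$ and $\sum_v(k_v+1)=O(r)$.

\subsection{Proof of Theorem~\ref{thm:literal}}

The main step is the following.

\begin{lemma}\label{lem:and}
For $p=2$, the system of Lemma~\ref{lem:rules} is realized by an AND source on $O(r)$ bits, where $\Theta$ is the event that $r$ specified bits, all observed by user 2, equal $1$.
\end{lemma}

To obtain the padding \eqref{eq:pad}, let user 1 observe every $y_l$, and let user 2 observe $y_l\wedge\bar e$ for every $l$ and every specified bit $e$. The result is again an AND source, so AND sources are hard.

Now let $\varphi$ be any nonaffine gate. Its multilinear polynomial over $\F_2$ has a monomial containing two variables, say the first two. The coefficient of their product is a nonzero multilinear polynomial in the remaining variables. Fix those variables so that it equals $1$. What is left is a function of two bits that takes the value $1$ an odd number of times, that is, an AND of two literals or its complement. Every AND source is therefore a literal $\varphi$-source up to bijections, and the theorem follows.

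\begin{IEEEproof}[Proof of Lemma~\ref{lem:and}]
Replace each variable $v$ by a \emph{block} of bits $g_{v,j},e_{v,j}$, with $j$ taken modulo $k_v+1$. Let $\pi(x)_v$ be the OR of the whole block. User 1 observes $\bar g_{v,j}\wedge\bar e_{v,j}$ for all $v,j$, which is equivalent to observing $g_{v,j}\vee e_{v,j}$. User 2 observes, for every $v$,
\begin{equation}\label{eq:ring}
  e_{v,0}\qquad\text{and}\qquad g_{v,j}\wedge\bar e_{v,j+1}\quad\text{for all }j.
\end{equation}
For $1\le j\le k_v$ and each equality of $T_{v,j}$, user 2 also observes
\begin{equation}\label{eq:read}
\begin{cases}
  e_{v,j}\wedge\bar e_{w,0}, & \text{for }\xi_w=1,\\
  e_{v,j}\wedge\beta\ \text{ for all bits $\beta$ of block $w$}, & \text{for }\xi_w=0.
\end{cases}
\end{equation}
The cyclic terms in \eqref{eq:ring} imitate the East model \cite{east}, in which a spin can flip only when the next spin is up. They let a $1$ spread through a block, but not appear in an empty one.

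Let $\Theta$ be the event that $e_{v,0}=1$ for all $v\in\Phi$. Then (P3) is clear. Block $v$ is zero with probability $4^{-(k_v+1)}\le1/16$, with equality for $v\in\Phi$. This gives (P4).

\emph{Proof of (P1).} If $z_1(x)=z_1(\tilde x)$, then $\pi(x)=\pi(\tilde x)$. Suppose that $z_2(x)=z_2(\tilde x)$, and let $x^*$ be the bitwise AND of $x$ and $\tilde x$. By symmetry it suffices to connect $\pi(x)$ to $\pi(x^*)$. Let $W$ be the set of variables equal to $1$ in $\pi(x)$ and $0$ in $\pi(x^*)$. The two assignments agree outside $W$.

Say that a bit \emph{drops} if it is $1$ in $x$ and $0$ in $\tilde x$. Fix $v\in W$. Block $v$ is nonzero in $x$, and all its nonzero bits drop. If $g_{v,j}$ drops, then $g_{v,j}\wedge\bar e_{v,j+1}$ is $0$ at $\tilde x$, hence at $x$, and so $e_{v,j+1}=1$ in $x$. In any case, then, some $e_{v,j}$ drops. Here $j\ne0$, because user 2 observes $e_{v,0}$.

For this $j$, the observations \eqref{eq:read} vanish at $\tilde x$, hence at $x$. If $T_{v,j}$ requires $\xi_w=0$, block $w$ is therefore zero in $x$. If it requires $\xi_w=1$, then $e_{w,0}=1$ in $x$. Since user 2 observes this bit, it is also $1$ in $\tilde x$ and in $x^*$. In both cases the equality holds at $\pi(x)$ and $w\notin W$.

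So each $v\in W$ has a guard that holds at $\pi(x)$ and mentions no variable of $W$. We can set the variables of $W$ to zero one at a time, which proves (P1).

\emph{Proof of (P2).} For an assignment $\xi$, let $\hat\xi$ be the point with $g_{v,j}=\xi_v$ and $e_{v,j}=0$ for all $v,j$. We first connect an arbitrary $x$ to $\hat\xi$, where $\xi=\pi(x)$. Replacing every pair $(g_{v,j},e_{v,j})$ by $(g_{v,j}\vee e_{v,j},0)$ preserves $z_1$, so we may assume that all $e$-bits are zero. If $g_{v,j+1}=1$, perform the steps
\[
  e_{v,j+1}\leftarrow1,\qquad g_{v,j}\leftarrow1,\qquad e_{v,j+1}\leftarrow0.
\]
The first and third preserve $z_1$. The second preserves $z_2$, because $g_{v,j}$ is only ever ANDed with $\bar e_{v,j+1}$ or with an $e$-bit of another block, and these are all zero at that moment. Going around the cycle fills the $g$-bits of every nonzero block, and we arrive at $\hat\xi$.

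Next, consider an edge of the system given by the guard $T_{v,j}$, and let $\xi$ be its endpoint with $\xi_v=0$. Modify $\hat\xi$ by setting $e_{w,0}=\xi_w$ for every $w$, which does not change its image. We claim that $e_{v,j}$ can now be set to $1$ without changing $z_2$. This bit occurs in three kinds of observations. The term $g_{v,j-1}\wedge\bar e_{v,j}$ is zero since $g_{v,j-1}=0$. Its own terms \eqref{eq:read} are zero since $\xi$ satisfies $T_{v,j}$. A term $e_{u,i}\wedge e_{v,j}$ from a rule of another variable $u$ has $i\ne0$, and is zero since $e_{u,i}=0$.

The new point maps to the other endpoint of the edge. Thus each fiber of $\pi$ lies in one component, and fibers of adjacent assignments lie in the same component. This proves (P2).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:affine}}

We pass through an intermediate model. In a \emph{masked source}, every coordinate of $x$ is \emph{owned} by one of the two users, who observes it. Each coordinate $x_j$ comes with a list $E_j$ of affine forms in the coordinates owned by the other user. That user observes $x_j$ too, unless all forms in $E_j$ vanish. In that case we say that $x_j$ is \emph{hidden}, and the user sees nothing of it.

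Which coordinates are hidden from a user depends only on those that the user owns. So the components of the graph are generated by moves that change a single hidden coordinate.

\begin{lemma}\label{lem:mask}
The system of Lemma~\ref{lem:rules} is realized by a masked source on $O(r)$ symbols, where $\Theta$ is defined by affine equations in the coordinates owned by user 2.
\end{lemma}

\begin{lemma}\label{lem:gate}
Suppose $\varphi$ is not linear up to relabeling. From a masked source on $N$ symbols one can construct a two-user affine $\varphi$-source on $N+2$ symbols with the same $\CS(0)$.
\end{lemma}

Padding the source of Lemma~\ref{lem:mask} gives a masked source up to bijections: user 1 owns the symbols $y_l$, and they are hidden on $\Theta$. Lemma~\ref{lem:gate} turns it into an affine $\varphi$-source on $L+O(r)$ symbols with the same capacity. The theorem thus reduces to these two lemmas.

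\begin{IEEEproof}[Proof of Lemma~\ref{lem:mask}]
For each variable $v$, user 1 owns symbols $s_{v,0},\dots,s_{v,k_v}$, and user 2 owns symbols $a_{v,c}$ for $c\in\F_p$. Put
\[
  s_v:=\sum_{j=0}^{k_v}s_{v,j},\qquad \alpha_v:=\sum_{c\ne0}a_{v,c},\qquad \beta_v:=a_{v,0}.
\]
Let $\pi(x)_v$ be $\alpha_v$ if $s_v=0$, and $\beta_v$ otherwise. The hiding conditions are:
\begin{itemize}
\item $a_{v,c}$ is hidden when $s_v=c$;
\item $s_{v,0}$ is hidden when $\alpha_v=\beta_v$;
\item for $j\ge1$, $s_{v,j}$ is hidden when $\alpha_w=\beta_w=c$ for every equality $\xi_w=c$ of $T_{v,j}$.
\end{itemize}
Let $\Theta$ be the event that $\alpha_v=\beta_v=1$ for all $v\in\Phi$. Then (P3) holds, and (P4) holds because $\pi(\Rx)$ is uniform. Moves of the first two kinds preserve $\pi$. A move of the third kind can change only $\pi(x)_v$, and occurs only when $\pi(x)$ satisfies $T_{v,j}$. This gives (P1).

For (P2), call a point \emph{balanced} if $\alpha_v=\beta_v$ for all $v$. Any point can be made balanced by changing the hidden symbols $a_{v,s_v}$. Suppose that $x$ is balanced and $\pi(x)$ satisfies $T_{v,j}$. Then $s_{v,j}$ is hidden, and stays hidden while only the symbols of $v$ change. We can apply this rule to give $v$ any value $\gamma$, as follows. First set $s_{v,0}=0$. Next use $s_{v,j}$ to run $s_v$ through $\F_p$, setting $a_{v,0}=a_{v,1}=\gamma$ and all other $a_{v,c}=0$ as these symbols become hidden. Last, set $s_{v,j}=0$. The resulting point is balanced.

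If the graph of the system is connected, some sequence of rule applications leads from $\pi(x)$ to the zero assignment and uses every rule at least once. This is because every guard is satisfiable, and an application may leave the value unchanged. Carry out the sequence as above. Every $s_{v,j}$ ends at zero. So does every $a_{v,c}$, since the last rule applied to $v$ gives it the value $0$. Hence every point is connected to the origin.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gate}]
The periods of $\varphi$ form an additive subgroup of $\F_p^k$, which is a subspace since $p$ is prime. By assumption its cosets are not the level sets of $\varphi$. So two points of one level set differ by a nonperiod: there are $u,u',d\in\F_p^k$ with
\[
  \varphi(u)=\varphi(u+d),\qquad \varphi(u')\ne\varphi(u'+d).
\]
For $a,b\in\F_p$, define
\begin{align*}
  \psi(a,b)&:=\varphi\bigl(u+ad+b(u'-u)\bigr),\\
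  \Psi(a,b)&:=\bigl(\psi(a+cb,\ c'b)\bigr)_{c,c'\in\F_p}.
\end{align*}
If $a$ and $b$ are affine forms, $\Psi(a,b)$ is a list of $p^2$ permitted observations. It satisfies
\begin{equation}\label{eq:Psi}
  \Psi(0,0)=\Psi(1,0),\quad \Psi(\cdot,b)\text{ is injective for }b\ne0.
\end{equation}
The equality holds because $\psi(0,0)=\psi(1,0)$. For injectivity, suppose $\Psi(a,b)=\Psi(\tilde a,b)$ with $b\ne0$. The entries with $c'=1/b$ show that $\tilde a-a$ is a period of $\psi(\cdot,1)$. That function is not constant and $p$ is prime, so $\tilde a=a$. In particular, a user can observe any symbol $a$ exactly, through $\Psi(a,1)$.

Add two symbols $t_1,t_2$. Let user $i$ observe $t_i$, the coordinates that the user owns, and
\[
  \Psi\bigl(x_j+t_i,\ \ell(x)\bigr)
\]
for each coordinate $x_j$ of the other user and each $\ell\in E_j$.

Suppose that user $i$ has the same observation at $(x,t)$ and $(\tilde x,\tilde t)$. Then the two points agree in $t_i$ and in the user's own coordinates. By \eqref{eq:Psi}, they also agree in every coordinate of the other user that is not hidden. So $x$ and $\tilde x$ are equal or adjacent in the masked source.

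Conversely, $t_i$ can be changed at will, as it does not enter the other user's observation. If $x_j$ is hidden from user $i$, set $t_i=-x_j$. By \eqref{eq:Psi}, increasing $x_j$ by one now preserves the observation of user $i$. Repeating this gives $x_j$ any value.

The new components are therefore the sets $C\times\F_p^2$, where $C$ is a component of the masked source. Their probabilities are unchanged, and so is $H(\RG)$.
\end{IEEEproof}

\section{Extensions to other sources and rates}

We have shown that, in both gate models, the linear gates are the only ones for which $\CS(0)$ can be computed in polynomial time, unless $\mathrm P=\mathrm{PSPACE}$. The result also limits converse techniques. For general sources, \cite{cmkz} proposes upper bounds obtained by exhibiting auxiliary random variables that satisfy Markov conditions. Consider any sound method of bounding $\CS(0)$ from above by a witness of polynomial length that can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{PSPACE}$, (H1) implies that there are two-user AND sources of capacity zero for which the method cannot certify any bound below $N-N^\varepsilon$.

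The hardness proved here is tied to zero rate. In both constructions $\Theta$ has probability at most $2^{-r}$. User 2 can announce the samples that fall in $\Theta$ at a rate $R=2^{-\Omega(r)}$, and the vectors $\Ry$ of the other samples then form a key. So $\CS(R)\ge(1-2^{-r})L$ for positive and negative instances alike. With unlimited discussion, the two-user capacity is $H(\RZ_1)+H(\RZ_2)-H(\RZ_1,\RZ_2)$ \cite{maurer,ac}. For $p=2$ and an integer $\tau$, deciding whether this is at least $\tau+1$ or at most $\tau-1$ is an instance of the entropy difference problem. That problem has statistical zero-knowledge proofs \cite{gv}, and so lies in AM \cite{ah}. For two-user AND sources, the capacity at zero rate is thus harder to approximate than the unconstrained capacity, unless $\mathrm{AM}=\mathrm{PSPACE}$.

Finally, the negations in Theorem~\ref{thm:literal} matter. Suppose that every observation is an AND of unnegated bits. Identify a point with its support $S$, and let $\sigma_i(S)$ be the union of those terms of user $i$ that are contained in $S$. Then $\sigma_i$ is monotone, $\sigma_i(S)\subseteq S$ is determined by $z_i(S)$, and $z_i(\sigma_i(S))=z_i(S)$. Applying the maps $\sigma_i$ until nothing changes connects $S$ to its largest subset $\sigma(S)$ fixed by all of them. Since $\sigma(S)=\sigma(\sigma_i(S))$, every user can compute it, so it is the maximum common function. Hence $\CS(0)=0$ exactly when $\sigma(\{1,\dots,N\})$ is empty, which can be tested in polynomial time. We leave open the classification of gates applied without negations, and the complexity of $\CS(R)$ for AND sources at a fixed rate $R>0$.

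\end{document}
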